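# Sharp and Second-Order Policy Error Bounds for Model-Based Reinforcement Learning with Factored Linear Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the loss of a policy computed from a factored linear model of a Markov decision process. Ávila Pires and Szepesvári (2016) bounded this loss by a sum of two model errors. They assumed that the right factor is a join-homomorphism and that the compressed model is a contraction. We strengthen their theorem in two ways.

First, we remove both assumptions. For finite models, the bound holds as soon as the planning equation has a unique solution for every reward. The factor $1/(1-\gamma)$ is replaced by a condition number, which is no larger under the earlier assumptions and is the exact constant for every compressed model with a point evaluator.

Second, we show that the loss is typically quadratic in the model error. If the rewards carry independent noise of scale $\sigma$, such as Laplace noise, the expected loss is at most $36\varepsilon^2/(\sigma(1-\gamma))$, where $\varepsilon$ bounds the first summand alone. This holds in every finite MDP, with no gap or concentrability assumption and no dependence on the number of states or actions. It is optimal up to the numerical constant.

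## 1 Introduction

Kernel-based reinforcement learning, stochastic factorization (Barreto et al., 2011) and conditional mean embeddings (Grünewälder et al., 2012) all replace the transition kernel $P$ by a product $QR$ that passes through a small space. Yao et al. (2014) named such models factored linear models. Ávila Pires and Szepesvári (2016) proved that the policy $\hat\pi$ derived from one satisfies

$$\|V^*-V^{\hat\pi}\|\le\varepsilon(V^*)+\varepsilon(V^{\hat\pi})$$

in supremum, weighted supremum and $L^p$ norms. Here $\varepsilon(V)$ is linear in the error of the model at $V$ or at the model's own value function.

Their theorem has two structural assumptions. The factor $R$ must preserve maxima, which in finite dimensions means that it only reads off scaled values at given states. For other linear $R$, their bound has extra terms that can be large even when $P=QR$. In addition, the discounted compressed model must be a contraction. They also show that the bound is tight, using rewards tuned so that two actions are nearly tied. Which assumptions does the bound really need? And is it still tight when the rewards are not tuned?

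**Contributions.** We prove the bound for every *regular* model, with no extra terms (Theorem 5). Regularity is an invertibility condition implied by the earlier assumptions. For finite models it is equivalent to the planner being well defined for all rewards (Theorem 2). The new constant is attained for every compressed model with a point evaluator (Proposition 9).

When $\gamma QR$ is itself a contraction, we also move the minimum in the earlier bound inside the norm (Theorem 6). This can save a factor of order $1/(1-\gamma)$, even for ordinary stochastic models.

Our main technical result concerns rewards with independent noise. For these we delete the summand $\varepsilon(V^{\hat\pi})$ and obtain a bound quadratic in the other (Theorem 7), with a matching lower bound (Proposition 10). A large MDP can still contain many near-ties, and a policy may steer toward them. Lemma 8 controls this for all policies at once, with a constant independent of the MDP.

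Sections 2 and 3 introduce MDPs and factored linear models. Section 4 gives the assumptions, Section 5 the results, and Section 6 their context and limitations. The appendices contain a determinant lemma and the tightness examples.

## 2 Markov Decision Processes

**Markov Decision Processes.** An MDP has a measurable state space $\mathcal X$, a finite action set $\mathcal A$, a kernel $P=(P^a)_a$, a bounded reward $r=(r^a)_a$ and a discount factor $\gamma\in(0,1)$. We write $\pi$ for deterministic and $\omega$ for randomized stationary policies. The value of $\pi$ is $V^\pi$, the optimal value is $V^*$, and the *policy error* is $V^*-V^\pi$.

**Spaces of value functions.** Let $\mathcal V$ be a vector space of measurable functions on $\mathcal X$ that contains the bounded ones and is preserved by each $P^a$. We require that every measurable $V$ with $|V|\le|V'|$ for some $V'\in\mathcal V$ belongs to $\mathcal V$.

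A seminorm on $\mathcal V$ is *monotone* if $|V|\le|V'|$ implies $\|V\|\le\|V'\|$. Examples are $\|V\|_{\infty,\nu}=\sup|V|/\nu$ and the $L^p(\mu)$ norm $\|V\|_{\mu,p}$. For $F\in\mathcal V^{\mathcal A}$ we use the mixed norm $\|F\|=\|\max_a|F^a|\|$ of Ávila Pires and Szepesvári.

**Operators.** Let

$$T_PV=r+\gamma PV,\qquad MF=\max_aF^a,\qquad (M^\omega F)(x)=\sum_a\omega(a|x)F^a(x),$$

and let $GF$ be a policy greedy for $F$. Then $V^*=MT_PV^*$, and $\pi^*=GT_PV^*$ is optimal.

At each state, $MF-MF'$ lies between $M^{GF'}(F-F')$ and $M^{GF}(F-F')$. Hence there is a statewise mixture $\omega$ of $GF$ and $GF'$ such that

$$MF-MF'=M^\omega(F-F').\tag{1}$$

**Gaps.** Fix an initial distribution $\mu$. Define

$$\rho^\pi=(1-\gamma)\sum_{n\ge0}\gamma^n\mu(M^\pi P)^n,\qquad \langle\pi,F\rangle=\int M^\pi F\,d\rho^\pi .$$

Put $\theta^a=V^*-\gamma P^aV^*$. The *gap* is $g=\theta-r\ge0$. Telescoping gives, for every $\pi$,

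$$\langle\pi,\theta\rangle=(1-\gamma)\int V^*d\mu,\qquad \langle\pi,g\rangle=(1-\gamma)\|V^*-V^\pi\|_{\mu,1}.\tag{2}$$

## 3 Factored Linear Models

A factored linear model consists of a Banach space $\mathcal W$ and linear maps $R:\mathcal V\to\mathcal W$ and $Q:\mathcal W\to\mathcal V^{\mathcal A}$. Neither map needs to be positive. We call the model *finite* if $\mathcal X$ is finite and $\mathcal W$ is finite-dimensional. We write

$$\Delta=P-QR,\qquad T_Qu=r+\gamma Qu,\qquad C^\omega=RM^\omega Q,\qquad B=\|Q\|.$$

The planner is

$$u^*=RMT_Qu^*,\qquad \hat\pi=GT_Qu^*,\qquad U^*=MT_Qu^*.\tag{3}$$

In particular, $RU^*=u^*$.

The map $R$ is a *join-homomorphism* if $R(V\vee V')=RV\vee RV'$. An example is a *point evaluator*, $(RV)_i=V(x_i)$. For a join-homomorphism, (3) is exactly the planner of Ávila Pires and Szepesvári. For other $R$ they apply $R$ before maximizing. We maximize first, as is customary in aggregation (Tsitsiklis and Van Roy, 1996; Li and Bertsekas, 2025).

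**Example 1 (Stochastic factorization).** If $R$ and all $Q^a$ are stochastic, so is every $C^\omega$, although $R$ need not be a join-homomorphism. The order of the two operations then matters.

Let states $y_1,y_2$ both lead to the uniform distribution on $\{y_1,y_2\}$. At $y_i$, action $i$ pays $1$ and the other action pays $0$. An absorbing state $o$ pays $2/3$. A start state chooses, with no reward, between that uniform distribution and $o$. With

$$RV=\Big(\tfrac12\big(V(y_1)+V(y_2)\big),\ V(o)\Big)$$

there is an exact stochastic factorization $P=QR$, and (3) returns an optimal policy. Applying $R$ first gives the compressed values $(\frac12,\frac23)/(1-\gamma)$ and a loss of $\gamma/(3(1-\gamma))$.

**Example 2 (An expanding model).** Take two states, $R=I$, and

$$Q^a=c_a\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad c_a\in[c,2c],\quad c>1/\gamma .$$

The spectral radius of $\gamma Q^a$ exceeds one, so the model is not a contraction in any norm. Yet direct inversion gives, for every $\omega$,

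$$\|(I-\gamma C^\omega)^{-1}\|_\infty\le\frac{1+2\gamma c}{1+\gamma^2c^2}\le2 .$$

## 4 Assumptions

The first assumption replaces both structural assumptions of the earlier theorem.

**Assumption 1 (Regularity).** The operators $C^\omega$ are uniformly bounded, every $I-\gamma C^\omega$ is invertible, and

$$\kappa=\sup_\omega\|(I-\gamma C^\omega)^{-1}\|<\infty .$$

Both examples above are regular. So is every model covered by the earlier theorem. To state this, write $(R^{\mathcal A}F)^a=RF^a$.

**Proposition 1.** *Let $R$ be a join-homomorphism into a Banach lattice, and let $\gamma\|R^{\mathcal A}Q\|\le\alpha<1$ in the mixed norm. Then $\|RM^\omega F\|\le\|R^{\mathcal A}F\|$ for all $\omega$ and $F$, and the model is regular with $\kappa\le1/(1-\alpha)$.*

*Proof.* A linear join-homomorphism is monotone and commutes with absolute values. Thus

$$|RM^\omega F|\le R\max_a|F^a|=\max_a|RF^a|,$$

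which gives the first claim. It follows that $\|\gamma C^\omega\|\le\alpha$, and the Neumann series gives the second. ∎

The next assumption is used only for the second-order results.

**Assumption 2 (Noisy rewards).** The state space is finite, and $P$ and $\mu$ are fixed. The numbers $r^a(x)$ are independent integrable random variables. Each has a positive density whose logarithm is $(1/\sigma)$-Lipschitz.

For example, take any reward function and add independent Laplace or logistic noise of scale $\sigma$. As in smoothed analysis (Spielman and Teng, 2004), the noise is drawn once. All value functions and model errors refer to the resulting MDP.

## 5 Results

We first determine when the planner is well defined. We then recall the earlier bounds and present the new ones.

### 5.1 A viability result

**Theorem 2.** *For a regular model, (3) has a unique solution $u^*$ for every reward. For a finite model, the following are equivalent:*

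1. *The solution $u^*$ exists and is unique for every reward.*
2. *The model is regular.*
3. *The determinants $\det(I-\gamma C^\pi)$, over deterministic $\pi$, are nonzero and have the same sign.*

*If a finite model is not regular, there is a reward such that, for every $P$, we have $\Delta V^*=0$ while some solution of (3) has $U^*\ne V^*$.*

The last statement shows that regularity is also necessary for bounding $V^*-U^*$ by a multiple of the model error at $V^*$. The equivalence is a form of the row-$\mathcal W$ criterion for vertical linear complementarity problems (Sznajder and Gowda, 1995), and we claim no novelty for it. We include a proof, which uses the following lemma from Appendix A.

For a regular model, define

$$K^\omega F=M^\omega F+\gamma M^\omega Q(I-\gamma C^\omega)^{-1}RM^\omega F .$$

This is the unique solution of $V=M^\omega(F+\gamma QRV)$, that is, the model's value of $\omega$ under the reward $F$.

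**Lemma 3.** *For a finite model, put $D(\omega)=\det(I-\gamma C^\omega)$ and $\omega[\pi]=\prod_x\omega(\pi(x)|x)$. Then*

$$D(\omega)=\sum_\pi\omega[\pi]D(\pi).$$

*If the model is regular, then also $D(\omega)K^\omega=\sum_\pi\omega[\pi]D(\pi)K^\pi$.*

*Proof of Theorem 2.* We use the method of continuity. Fix a policy $\pi_0$, and for $\lambda\in[0,1]$ set

$$S_\lambda u=u-R\big((1-\lambda)M^{\pi_0}+\lambda M\big)T_Qu .$$

By (1), for each $u,u'$ there is an $\omega$ with $S_\lambda u-S_\lambda u'=(I-\gamma C^\omega)(u-u')$. So $S_\lambda$ is injective and its inverse is $\kappa$-Lipschitz on its range. Again by (1), $S_{\lambda'}-S_\lambda$ has Lipschitz constant at most $2\Lambda|\lambda'-\lambda|$, where $\Lambda=\sup_\omega\|\gamma C^\omega\|$.

Suppose $S_\lambda$ is onto. The equation $S_{\lambda'}u=w$ is equivalent to

$$u=S_\lambda^{-1}\big(w-(S_{\lambda'}-S_\lambda)u\big).$$

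The right side is a contraction in $u$ when $2\kappa\Lambda|\lambda'-\lambda|<1$, and then $S_{\lambda'}$ is onto. The affine map $S_0$ is a bijection. After finitely many steps we conclude that $S_1$ is one too. This proves the first claim, and hence 2⇒1.

Now let the model be finite. The set of randomized policies is compact, so regularity means that $D$ never vanishes. This set is also connected, which gives 2⇒3. Lemma 3 gives 3⇒2.

Finally, suppose that the model is not regular. Then $w=\gamma C^\omega w$ for some $\omega$ and some $w\ne0$. Put

$$v=\gamma M^\omega Qw,\qquad h^a=\gamma Q^aw-v,\qquad r^a=-\max(h^a,0).$$

Then $Rv=w$, so $v\ne0$. Since $M^\omega h=0$, each state has an action with $h^a\le0$ and an action with $h^a\ge0$. Therefore

$$Mr=0,\qquad MT_Qw=v+\max_a\min(h^a,0)=v .$$

Both $0$ and $w$ solve (3), which proves 1⇒2. Moreover, $Mr=0$ gives $V^*=0$ for every $P$, while the solution $w$ has $U^*=v$. ∎

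### 5.2 Previous results on the policy error

The following collects the three main bounds that we improve.

**Theorem 4 (Ávila Pires and Szepesvári, 2016).** *Assume the hypotheses of Proposition 1, with a weighted supremum norm on $\mathcal W$ and $B<\infty$. Put*

$$e(V)=\gamma\|\Delta V\|+\frac{B\gamma^2}{1-\alpha}\|R^{\mathcal A}\Delta V\|.$$

*In the norm $\|\cdot\|_{\infty,\nu}$, if $\gamma\|P\|\le\beta<1$, then*

$$\|V^*-V^{\hat\pi}\|\le\sum_{V\in\{V^*,V^{\hat\pi}\}}\min\Big\{e(V),\ \frac{\gamma}{1-\beta}\|\Delta U^*\|\Big\}.$$

*In the norm $\|\cdot\|_{\mu,p}$, with $\alpha=\gamma$,*

$$\|V^*-V^{\hat\pi}\|\le e(V^*)+\min\big\{e(V^{\hat\pi}),\ \gamma c\,\|\Delta U^*\|_{\xi,p}\big\},$$

*where $c$ is the norm of $(I-\gamma M^{\hat\pi}P)^{-1}$ from $L^p(\xi)$ to $L^p(\mu)$.*

Bounds in terms of $\Delta U^*$ go back to Whitt (1978). Bozkurt et al. (2024) give weighted-norm bounds for stochastic models in terms of either optimal value function. Li and Bertsekas (2025) bound the value error for stochastic factors that need not preserve maxima. All these bounds are linear in the error.

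Faster rates are known under additional structure. This can be an assumed distribution of the gaps (Farahmand, 2011; Hu et al., 2021), linear-quadratic dynamics (Mania et al., 2019), or stability and curvature (Duan and Wainwright, 2024). Li et al. (2024) perturb rewards to separate the two best actions at every state, but their separation shrinks with the number of states and actions.

### 5.3 Bounds on the policy error in factored linear models

Let $\Omega(V^{\hat\pi})=\{\hat\pi\}$, and let $\Omega(V^*)$ be the set of statewise mixtures of $\pi^*$ and $\hat\pi$. For $V\in\{V^*,V^{\hat\pi}\}$, define the following quantities, with suprema over $\omega\in\Omega(V)$:

$$
\begin{aligned}
\varepsilon_0(V)&=\gamma\sup_\omega\|K^\omega\Delta V\|,\\
\varepsilon_1(V)&=\gamma\|\Delta V\|+\zeta(V),\qquad \zeta(V)=B\kappa\gamma^2\sup_\omega\|RM^\omega\Delta V\|,\\
\varepsilon_2(V)&=\gamma\sup_\omega\|(I-\gamma M^\omega P)^{-1}M^\omega\Delta U^*\|.
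\end{aligned}
$$

We set $\zeta=\infty$ if $B=\infty$, and $\varepsilon_2=\infty$ if an inverse does not exist.

**Theorem 5 (Bound for regular models).** *For every regular model and every monotone seminorm, $\varepsilon_0(V)\le\varepsilon_1(V)$, and*

$$\|V^*-V^{\hat\pi}\|\le\min\{\varepsilon_0(V^*),\varepsilon_2(V^*)\}+\min\{\varepsilon_0(V^{\hat\pi}),\varepsilon_2(V^{\hat\pi})\}.$$

*For a finite model, the suprema defining $\varepsilon_0$ and $\kappa$ are attained at deterministic policies.*

This implies all parts of Theorem 4. Under its hypotheses, Proposition 1 gives $\varepsilon_1\le e$. Bounding the inverse in $\varepsilon_2$ by $1/(1-\beta)$ or by $c$ gives the remaining terms.

The theorem also covers models that Theorem 4 excludes. For stochastic factorizations, $\kappa\le1/(1-\gamma)$ and the bound vanishes when the model is exact. For Example 2, $\kappa\le2$ at every discount factor. As before, the $L^p(\mu)$ bound through $\varepsilon_1$ has no concentrability coefficient.

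Proposition 9 shows that the supremum-norm bound $\varepsilon_1(V^*)+\varepsilon_1(V^{\hat\pi})$ is attained for *each* regular family of compressed transition matrices with a point evaluator. Thus $\kappa$ cannot be replaced by a smaller function of those matrices.

*Proof.* Let $V\in\{V^*,V^{\hat\pi}\}$. Since $u^*=RU^*$,

$$T_PV-T_Qu^*=\gamma\Delta V+\gamma QR(V-U^*)=\gamma\Delta U^*+\gamma P(V-U^*).\tag{4}$$

There is an $\omega\in\Omega(V)$ such that

$$V-U^*=M^\omega(T_PV-T_Qu^*).\tag{5}$$

For $V^*$ this is (1). For $V^{\hat\pi}$ it follows from the Bellman equation of $\hat\pi$ and $U^*=M^{\hat\pi}T_Qu^*$.

Insert the first form of (4) into (5) and apply $R$. This gives

$$R(V-U^*)=\gamma(I-\gamma C^\omega)^{-1}RM^\omega\Delta V,\qquad\text{so}\qquad \|\gamma QR(V-U^*)\|\le\zeta(V).\tag{6}$$

Substituting back yields $V-U^*=\gamma K^\omega\Delta V$. The second form of (4) yields instead

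$$(I-\gamma M^\omega P)(V-U^*)=\gamma M^\omega\Delta U^*.$$

Hence $\|V-U^*\|\le\min\{\varepsilon_0(V),\varepsilon_2(V)\}$, and the triangle inequality proves the bound. The definition of $K^\omega$ and the inequality $\|M^\omega F\|\le\|F\|$ give $\varepsilon_0\le\varepsilon_1$.

For a finite regular model, all $D(\pi)$ have one sign. By Lemma 3, $K^\omega$ is therefore a convex combination of those $K^\pi$ with $\omega[\pi]>0$. The same weights represent $(I-\gamma C^\omega)^{-1}=I+\gamma RK^\omega Q$. Convexity of seminorms proves the last claim. ∎

Theorem 4 asks the model to be accurate at $V$ everywhere, or at $U^*$ everywhere. The next result lets this choice vary with the state and action. Define, pointwise,

$$m(V)=\operatorname{median}(0,\ \Delta V,\ \Delta U^*).$$

Then $|m(V)|\le\min(|\Delta V|,|\Delta U^*|)$, and $m(V)$ vanishes wherever the two errors have opposite signs.

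**Theorem 6 (Weighted supremum norm bound).** *Let $\mathcal V$ be normed by $\|\cdot\|_{\infty,\nu}$, and suppose $\gamma\max(\|P\|,\|QR\|)\le\beta<1$. Then any solution of (3) satisfies*

$$\|V^*-V^{\hat\pi}\|_{\infty,\nu}\le\frac{\gamma}{1-\beta}\Big(\|m(V^*)\|_{\infty,\nu}+\|m(V^{\hat\pi})\|_{\infty,\nu}\Big).$$

To compare this with Theorem 4, take one action, $R=I$, $\nu=1$ and $\gamma\ge1/2$, and write $H=1/(1-\gamma)$. Let $s$ and $o$ be absorbing in both the MDP and the model, and let only $s$ pay a reward, equal to $1$. Two further states move as $x\to s$, $y\to x$ in the MDP, and as $x\to x$, $y\to o$ in the model.

The pair $(\Delta V^*,\Delta U^*)$ equals $(1,H)$ at $x$ and $(\gamma H,0)$ at $y$. Each summand is thus $\gamma^2H^2$ in Theorem 4 and $\gamma H$ in Theorem 6.

*Proof.* At each state and action, $m(V)=\lambda\Delta V+(1-\lambda)\Delta U^*$ for some $\lambda\in[0,1]$. Averaging the two forms of (4) with these weights gives

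$$T_PV-T_Qu^*=\gamma m(V)+\gamma\big(\lambda QR+(1-\lambda)P\big)(V-U^*).$$

By (5), $\|V-U^*\|\le\gamma\|m(V)\|+\beta\|V-U^*\|$. Rearrange and add the two cases. ∎

We now turn to second-order bounds. Write $L=\|V^*-V^{\hat\pi}\|_{\mu,1}$ and $\hat\rho=\rho^{\hat\pi}$.

**Theorem 7 (Second-order bounds).** *Let Assumption 2 hold. Let the model be regular, and allow it to depend on the rewards and on other randomness in any measurable way.*

*(a) With $\varepsilon_1$ computed in the supremum norm, for every $\varepsilon>0$,*

$$\mathbb E\big[L\,\mathbf 1\{\varepsilon_1(V^*)\le\varepsilon\}\big]\le\frac{36\,\varepsilon^2}{\sigma(1-\gamma)}.$$

*(b) With $\varepsilon_1$ computed in $L^p(\hat\rho)$, where $1\le p<\infty$, and $\bar\varepsilon=(\mathbb E\,\varepsilon_1(V^*)^p)^{1/p}$,*

$$\mathbb E L\le\frac{44\,\sigma}{1-\gamma}\Big(\frac{\bar\varepsilon}{\sigma}\Big)^{2p/(p+1)}.$$

*(c) With $\zeta$ computed using the supremum norm on $\mathcal V$, for every $\eta>0$,*

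$$\mathbb E\big[L\,\mathbf 1\{\zeta(V^*)\le\eta\}\big]\le\frac{8\gamma}{1-\gamma}\,\mathbb E\|\Delta V^*\|_{\hat\rho,1}+\frac{144\,\eta^2}{\sigma(1-\gamma)}.$$

Only the model error at $V^*$ appears. The classical bound using this error alone is $2\varepsilon/(1-\gamma)$ (Singh and Yee, 1994), and (a) improves it when $\varepsilon<\sigma/18$. When $\varepsilon<\sigma(1-\gamma)/36$, the bound in (a) is smaller than $\varepsilon$, the bound on the first summand alone. Proposition 10 shows that (a) is optimal up to its constant.

The proof rests on a lemma about the true MDP only. Define

$$\Gamma_t=\max_\pi\big\langle\pi,\ g\mathbf 1\{g\le t\}-g\mathbf 1\{g>t\}\big\rangle .$$

This is the largest amount by which a policy's loss from small gaps can exceed its loss from large gaps. Taking $\pi=\pi^*$ shows that $\Gamma_t\ge0$.

**Lemma 8 (Small gaps).** *Under Assumption 2, $\mathbb E\,\Gamma_t\le9t^2/\sigma$ for every $t>0$.*

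The idea is to turn each near-tie into an action that is better than optimal by $\sigma/2$. If some policy could meet many near-ties, this would raise the optimal value substantially. We show that the change is dominated by a sparse independent perturbation of the rewards, whose effect is small.

*Proof of Lemma 8.* Since $\Gamma_t\le t$, we may assume $t\le\sigma/2$. Index state-action pairs by $j$, and let $J(F)=\max_\pi\langle\pi,F\rangle$. This function is convex, nondecreasing and Lipschitz, and $J(F+s)=J(F)+s$ for constants $s$.

Define two modified rewards. The first is

$$r^\dagger_j=\begin{cases}\theta_j+\sigma/2&\text{if }0<g_j\le t,\\ r_j&\text{otherwise.}\end{cases}$$

The second is $r'_j=r_j+\sigma b_j$, where the $b_j$ are independent Bernoulli variables, independent of $r$, with mean

$$\lambda=\frac{1-e^{-t/\sigma}}{1-e^{-1/2}}\le1 .$$

*Step 1: reduction to the optimal value.* By (2), $\langle\pi,\theta\rangle=J(r)$ for every $\pi$. Hence

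$$J(r^\dagger)-J(r)=\max_\pi\Big\langle\pi,\ \frac\sigma2\mathbf 1\{0<g\le t\}-g\mathbf 1\{g>t\}\Big\rangle .$$

Multiplying by $2t/\sigma\le1$ and comparing the integrands gives

$$\Gamma_t\le\frac{2t}{\sigma}\big(J(r^\dagger)-J(r)\big).\tag{7}$$

*Step 2: $\mathbb EJ(r^\dagger)\le\mathbb EJ(r')$.* Write $j\in\pi$ if $j=(x,\pi(x))$ for some $x$. The numbers $\theta^\pi_{(x,a)}=V^\pi(x)-\gamma P^aV^\pi(x)$ depend only on $(r_j)_{j\in\pi}$. Let

$$E_\pi=\{r_j<\theta^\pi_j\text{ for all }j\notin\pi\}.$$

On this event $\pi$ is the unique optimal policy and $\theta=\theta^\pi$. For $j\notin\pi$, the equality $r_j=\theta_j^\pi$ has probability zero. So the events $E_\pi$ partition the probability space up to a null set.

Condition on $E_\pi$ and on $(r_j)_{j\in\pi}$. Then $\theta$ is fixed. The other rewards remain independent, each restricted to $(-\infty,\theta_j)$. In particular, both $r^\dagger$ and $r'$ have conditionally independent coordinates.

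Fix $j\notin\pi$, and let $h$ be the conditional density of $g_j$ on $(0,\infty)$. By Assumption 2, $h(s)e^{s/\sigma}$ is nondecreasing. Its average with weight $e^{-s/\sigma}$ over $[0,t]$ is therefore at most its average over $[0,\sigma/2]$. In conditional probabilities, this says

$$\Pr(g_j\le t)\le\lambda\Pr(g_j\le\sigma/2)=\Pr(r'_j\ge\theta_j+\sigma/2).$$

It follows that $\Pr(r_j^\dagger\ge z)\le\Pr(r'_j\ge z)$ for all $z$:

- For $z\le\theta_j-t$, the left side equals $\Pr(r_j\ge z)$, and $r'_j\ge r_j$.
- For $\theta_j-t<z\le\theta_j+\sigma/2$, it equals $\Pr(g_j\le t)$, and the last display applies.
- For larger $z$, it is zero.

For $j\in\pi$ we have $r_j^\dagger=r_j\le r'_j$. Conditional independence and the monotonicity of $J$ now give the claim.

*Step 3: $\mathbb EJ(r')\le\mathbb EJ(r)+s$, where $s=(e-1)\lambda\sigma$.* We return to unconditional laws. Let $f_j$ be the density of $r_j$, let $\varphi$ be convex, nondecreasing and Lipschitz, and put $\psi(y)=\mathbb E\varphi(r_j+y)$. Then $\psi$ is convex, and for $y\ge0$,

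$$\psi'(y)=\int\varphi'(z)f_j(z-y)\,dz\le e^{y/\sigma}\psi'(0).$$

Integrating over $[0,\sigma]$ gives $\psi(\sigma)-\psi(0)\le(e-1)\sigma\psi'(0)$. Therefore

$$\mathbb E\varphi(r'_j)=\psi(0)+\lambda\big(\psi(\sigma)-\psi(0)\big)\le\psi(0)+s\psi'(0)\le\psi(s).$$

By independence, we may replace the coordinates $r'_j$ by $r_j+s$ one at a time without decreasing the expectation of $J$. This proves the claim.

Finally,

$$s\le\frac{e-1}{1-e^{-1/2}}\,t\le\frac92\,t .$$

Steps 2 and 3, together with (7), prove the lemma. ∎

*Proof of Theorem 7.* By (2) and the definition of $\Gamma_t$, for every realization and every $t>0$,

$$(1-\gamma)L\le\Gamma_t+2\langle\hat\pi,\ g\mathbf 1\{g>t\}\rangle.\tag{8}$$

Since $\hat\pi$ is greedy for $T_Qu^*$,

$$M^{\hat\pi}g\le2\max_a\big|(T_PV^*-T_Qu^*)^a\big|.\tag{9}$$

By (4) and (6), this gives $\|M^{\hat\pi}g\|\le2\varepsilon_1(V^*)$ in every monotone seminorm.

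(a) Take $t=2\varepsilon$. On the stated event, the last term of (8) vanishes. Apply Lemma 8 and $\Gamma_t\ge0$.

(b) Using $g\mathbf 1\{g>t\}\le g^p/t^{p-1}$ in (8), we get

$$(1-\gamma)\,\mathbb EL\le\frac{9t^2}{\sigma}+\frac{2(2\bar\varepsilon)^p}{t^{p-1}}.$$

For $0<\bar\varepsilon<\infty$, take $t=\sigma(2\bar\varepsilon/\sigma)^{p/(p+1)}$. The right side becomes $11\sigma(2\bar\varepsilon/\sigma)^{2p/(p+1)}$, which gives the claim. For $\bar\varepsilon=0$, let $t\to0$.

(c) Put $q=\max_a|(\Delta V^*)^a|$. On the stated event, (4), (6) and (9) give $M^{\hat\pi}g\le2\gamma q+2\eta$. So $M^{\hat\pi}g\le4\gamma q$ wherever $M^{\hat\pi}g>4\eta$. Apply (8) and Lemma 8 with $t=4\eta$. ∎

The variable $\Gamma_t$ does not depend on the model. By Markov's inequality, with probability at least $1-\delta$ over the rewards, *every* regular model with $\varepsilon_1(V^*)\le\varepsilon$ in supremum norm has $L\le36\varepsilon^2/(\delta\sigma(1-\gamma))$.

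## 6 Discussion and summary

The decomposition through $U^*$ and the measurement of errors in the compressed space are due to Ávila Pires and Szepesvári (2016). For a fixed policy and a stochastic model, the two forms of (4) give the two versions of the simulation lemma. Error bounds through inverses of row mixtures are known for complementarity problems (Zhang et al., 2009), and reductions to extreme matrices are known for interval systems (Rohn, 1989). Lim and Lee (2025) use diagonal dominance to obtain solutions of projected Bellman equations. Theorem 5 applies the row-mixture technique to the policy error, and Proposition 9 shows that the resulting constant is exact.

Lemma 8 is related to the isolation lemma (Mulmuley et al., 1987) and to the stability of perturbed leaders (Kalai and Vempala, 2005). Its proof uses sprinkling, a device from random graph theory (Ajtai et al., 1982). We know of no earlier version that is uniform over policies and independent of the size of the MDP. Splitting the loss at a gap threshold, and the exponent in Theorem 7(b), follow Audibert and Tsybakov (2007) and Farahmand (2011). They assume a margin condition, whereas Lemma 8 derives one from the noise.

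Ávila Pires and Szepesvári ask whether a systematic choice of $R$ always removes a second factor $1/(1-\gamma)$ from the policy error, as Van Roy (2006) achieved for aggregation. Robust methods also achieve this for aggregation and kernel averagers (Petrik and Subramanian, 2014; Lim and Autef, 2019). We do not settle the worst-case question. Theorem 7(c) gives an answer to first order for noisy rewards: for every regular model, the term $\zeta$ that carries the second factor enters only through its square.

Our results have three limitations:

- We give no efficient algorithm for all regular models. Value iteration solves (3) when $\sup_\omega\|\gamma C^\omega\|<1$, which includes stochastic factorizations, but each step must evaluate $R$ after maximizing.
- Assumption 2 excludes Gaussian and bounded noise.
- Parts (b) and (c) of Theorem 7 measure errors under $\hat\rho$. Passing to another distribution requires a change of measure.

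To summarize, for finite models the two-term policy error bound needs nothing beyond a planner that is well defined for all rewards, and its sharp constant is the condition number $\kappa$. When the rewards carry independent noise, accuracy at $V^*$ alone gives a policy error that is quadratic in the model error, however large the MDP is.

## Appendix A. General results

*Proof of Lemma 3.* By Sylvester's determinant identity, $D(\omega)=\det(I-\gamma M^\omega QR)$. Row $x$ of this matrix is the average, under $\omega(\cdot|x)$, of row $x$ of the matrices $I-\gamma Q^aR$. Multilinearity of the determinant in its rows gives the first identity.

By Cramer's rule, $D(\omega)(K^\omega F)(y)$ is the determinant of the same matrix with column $y$ replaced by $M^\omega F$. Each row of the new matrix is again an average under $\omega(\cdot|x)$. Expanding in the same way gives the second identity. ∎

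## Appendix B. MDP-specific results

**Proposition 9 (Theorem 5 is tight for each compressed model).** *Use supremum norms, and let $|\mathcal A|\ge2$. Let $(C^a)_a$ be any $d\times d$ matrices that form a regular model with $R=I$, and let $\kappa$ be its constant. Let $B\ge\max_a\|C^a\|$ and $\delta\ge\delta'\ge0$.*

*There are two MDPs with the same rewards, and one model with a point evaluator $R$, $RQ^a=C^a$ and $\|Q\|=B$, with the following properties. In both MDPs,*

$$\|\Delta V\|=\delta,\qquad \|R^{\mathcal A}\Delta V\|=\delta'\qquad\text{for }V\in\{V^*,V^{\hat\pi}\}.$$

*Every deterministic policy has, in one of the two MDPs, policy error at least*

$$2\gamma\delta+2B\kappa\gamma^2\delta'=\varepsilon_1(V^*)+\varepsilon_1(V^{\hat\pi}).$$

*Proof.* By the last claim of Theorem 5, there are a deterministic $\pi$, an index $k$ and a vector $h\in\{\pm1\}^d$ such that $((I-\gamma C^\pi)^{-1}h)_k=\kappa$. Put

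$$v=\gamma\delta'(I-\gamma C^\pi)^{-1}h,\qquad b=\delta+Bv_k=\delta+B\kappa\gamma\delta'.$$

*The model.* The states are $1,\dots,d,z,y_+,y_-$, and $R$ evaluates at $1,\dots,d$. The rows of $Q^a$ at these $d$ states are those of $C^a$, and its rows at $y_\pm$ are zero. At $z$, let $(Q^au)(z)=Bu_k$ for $a=1$, and $-Bu_k$ for the other actions.

*The MDPs.* Choose $N$ larger than $b$ and all $|(C^av+\delta'h)_i|$. Every true transition leads to $\{y_+,y_-\}$. The states $y_\pm$ pay $\pm N$ and move to the even mixture, so their values are $\pm N$ under every policy. At the other states we can therefore prescribe any expected next value in $[-N,N]$ by choosing the mixture.

In the MDP indexed by $s\in\{\pm1\}$, prescribe $s(C^av+\delta'h)_i$ at $(i,a)$. At $z$, prescribe $sb$ for action $1$ and $-sb$ for the others. Rewards at $z$ are zero. At state $i$, action $\pi(i)$ pays zero and the others pay $-3N$.

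*The errors.* The solution of (3) is $u^*=0$. Both $\hat\pi$ and $\pi^*$ agree with $\pi$ on $1,\dots,d$, so

$$RV^*=RV^{\hat\pi}=s\gamma(C^\pi v+\delta'h)=sv .$$

For both value functions and every action, the absolute model error is $\delta'$ at $1,\dots,d$, is $\delta$ at $z$, and is zero at $y_\pm$. Whichever action a policy takes at $z$, it loses $2\gamma b$ there for one of the two signs $s$. ∎

**Proposition 10 (Theorem 7(a) is tight).** *For every $\gamma$ and $0<\varepsilon\le\sigma/2$, there are an MDP satisfying Assumption 2 and a reward-dependent model satisfying the hypotheses of Theorem 4 such that, in supremum norm, $\varepsilon_1(V^*)=\varepsilon$ almost surely and*

$$\mathbb EL\ge\frac{2\varepsilon^2}{e\,\sigma(1-\gamma)}.$$

*Proof.* Take two absorbing states $x,y$, two actions, and four independent centered Laplace rewards of scale $\sigma$. Let $\mu$ be the point mass at $x$. Almost surely $V^*(y)\ne0$. Set

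$$RV=V(y),\qquad (Q^au)(y)=u,\qquad (Q^au)(x)=\frac{V^*(x)\pm\varepsilon/\gamma}{V^*(y)}\,u,$$

with the plus sign for the worse action at $x$ and the minus sign for the better one.

Then $\|R^{\mathcal A}Q\|=1$, $u^*=V^*(y)$ and $R^{\mathcal A}\Delta V^*=0$, so $\varepsilon_1(V^*)=\varepsilon$. Let $Z=|r^1(x)-r^2(x)|$. When $Z<2\varepsilon$, the planner chooses the worse action at $x$ and loses $Z/(1-\gamma)$.

The density of $Z$ is $(1+z/\sigma)e^{-z/\sigma}/(2\sigma)$, which is at least $1/(e\sigma)$ on $[0,\sigma]$. Hence

$$\mathbb EL\ge\frac1{1-\gamma}\int_0^{2\varepsilon}\frac{z}{e\sigma}\,dz=\frac{2\varepsilon^2}{e\,\sigma(1-\gamma)}.\qquad∎$$
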